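# Regression Estimation for Dependent Size-Biased Data with an Unknown Weight Function and Gamma or Log-Symmetric Responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper treats nonparametric regression from biased positive data when the weight function $w(x,y)$ is unknown. For independent data the regression function $m$ is then not identified. We show that serial dependence can replace the knowledge of $w$. Given the covariate $x$ and the past, the unbiased response is assumed either to be a mixture of gamma laws with mean $m(x)$ and bounded shapes, or to be log-symmetric about $m(x)$ and satisfy a tail condition. The same positive weight acts whatever the past. Under regularity conditions on the conditional densities, $m(x)$ is identified at every $x$ where the law of the observed response depends on the past, and $m$ is arbitrary on any interval where it does not. At points of the first kind we construct an estimator with rate $n^{-p/(2p+1)}$ for $m\in C^p$, the optimal rate for unbiased data. It requires a locally Lipschitz $w$, a bound on $|\log m(x)|$ and, in the log-symmetric case, a large enough trimming constant. A one-step version based on a relevant instrument is asymptotically normal. The process is stationary and ergodic, and no mixing condition or model for its dynamics is used.

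## 1 Introduction

In biased sampling, a pair $(U,V)$ with density $f$ is observed through a pair $(X,Y)$ with density

$$f_w(x,y)\propto\kappa(x)\,w(x,y)\,f(x,y). \tag{1.1}$$

Kernel estimators of the regression of $V$ on $U$ were studied for independent data by Ahmad (1995), Sköld (1999) and Cristóbal and Alcalá (2000). Chaubey, Laïb and Li (2011) treated stationary ergodic data by martingale methods. The factor $\kappa$ may be unknown in their work, but $w$ must be known, since each observation is weighted by $1/w(X_i,Y_i)$. We ask whether, for dependent data, $w$ may be unknown as well.

For independent data it may not. Any other positive density $\tilde f$ produces the same observations under the weight $wf/\tilde f$. Even the knowledge that $V$ is conditionally gamma with a given shape says nothing about its mean.

Suppose now that the gamma law has mean $m(x)$ and a shape that varies with the past. For two pasts with shapes $\alpha\ne\alpha'$, the ratio of the observed conditional densities is proportional to

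$$\exp\{-(\alpha-\alpha')(y/m(x)-\log y)\}.$$

The weight has cancelled, and the ratio has its extremum at $y=m(x)$.

Three difficulties stand between this remark and an estimator with the usual rate. First, the shape may be latent, so that only ratios of unknown mixtures are available. We show by analytic continuation that every nonconstant ratio of this kind, with bounded shapes, still determines $m(x)$. Second, locating an extremum would require smoothing in both variables. We use instead a reflection symmetry of the ratio, which also covers log-symmetric errors of unknown form. Third, the ergodic theorem has no rate. We therefore remove $w$ by weights that are both predictable and exactly balanced, so that ergodic averages are needed only up to $o(1)$.

Earlier work on unknown weights uses other sources of information. Gilbert, Lele and Vardi (1999) take parametric weights and several samples, and Lloyd and Jones (2000) use the overlap of two samples. Symmetry was used by Powell (1986) under known truncation, and by Ma, Kim and Genton (2013) under a modelled selection mechanism. With unknown bounded selection probabilities it yields bounds on the mean (Miratrix, Wager and Zubizarreta, 2018).

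The ideas closest to ours are the removal of a selection factor by conditioning (Liang and Qin, 2000), the use of a variable that affects the response but not the selection (D'Haultfœuille, 2010), and identification through changes of variance (Rigobon, 2003). Here that variable is the past of the biased record itself, and nothing is observed about unselected units. We know of no earlier estimator that attains the usual rate for the level of $m$ when the weight is an unknown function of both variables. The price, compared with Chaubey *et al.* (2011), is the restriction on the form of the response law.

Section 2 describes the model and the estimator. Section 3 states the results on identification, rate and asymptotic normality. Section 4 gives examples, and Section 5 contains the proofs.

## 2 Reflection Estimator of the Regression Function

Let $Z_i=(X_i,Y_i)$, $i\in\mathbb Z$, be a strictly stationary ergodic process with values in $[0,\infty)\times(0,\infty)$, of which $Z_1,\dots,Z_n$ are observed. Let $\mathcal F_i=\sigma(Z_j,\ j\le i)$. The *past* of the $i$th observation is $\mathcal P_i=\mathcal F_{i-d}$. We take $d=1$, except in the autoregressive case $X_{i+1}=Y_i$, where $d=2$. In both cases $\mathcal P_i\vee\sigma(X_i)=\mathcal F_{i-1}\vee\sigma(X_i)$.

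Let $\rho$ be a known $C^2$ bijection of $\mathbb R$ with $\rho'>0$ and $\rho(0)=0$, and put $\mu=\log m$. We assume that $Z_i$ has, given $\mathcal P_i$, the density

$$f_{w,i}(x,y)=w(x,y)\,g_i\big(x,\rho^{-1}(\log y-\mu(x))\big),\qquad g_i(x,s)=g_i(x,-s). \tag{2.1}$$

Here $w$ is nonrandom, and the random function $g_i$ is a fixed measurable function of $(Z_{i-d},Z_{i-d-1},\dots)$. All of $w$, $m$ and $g_i$ are unknown. Factors free of $y$, such as $\kappa$, the conditional density of $X_i$ and the normalizing constants, are absorbed in $g_i$. There are two main cases, in both of which a factor $1/y$ is absorbed in $w$.

*Log-symmetric responses.* Take $\rho(s)=s$. Then (2.1) holds if $\log V_i$ has a conditional density symmetric about $\mu(X_i)$. The form of this density may depend on the covariate and the past. The function $\mu$ is the regression function of $\log V$ whenever the latter exists.

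*Gamma responses.* Take $\rho(s)=\log\{s/(1-e^{-s})\}$ and $D(r)=e^r-r$. Since $\rho(s)-\rho(-s)=e^{\rho(s)}-e^{\rho(-s)}=s$, we have

$$D(\eta+\rho(s))-D(\eta+\rho(-s))=(e^\eta-1)s. \tag{2.2}$$

In particular $D\circ\rho$ is even. The gamma density with mean $m$ and shape $\alpha$ is

$$\frac{\alpha^\alpha}{\Gamma(\alpha)\,y}\exp\{-\alpha D(\log y-\log m)\}.$$

Hence (2.1) holds if $V_i$ is conditionally a mixture of gamma laws with common mean $m(X_i)$.

We now define the estimator at a fixed $x\ge0$. Let $J=[-1,1]$ if $x>0$ and $J=[0,1]$ if $x=0$. Choose an integer $p\ge1$ and constants $h_0,A,L>0$ and $\gamma\in(0,1]$, and set

$$h=h_0n^{-1/(2p+1)},\qquad \delta=(nh)^{-1/2},\qquad b=n^{-1/2}\log n,\qquad n_1=\lfloor n/(1+2\gamma)\rfloor .$$

For a polynomial $\theta$ of degree less than $p$, let $|\theta|$ be its largest absolute coefficient. Let $\Theta=\{\theta:|\theta|\le A\}$, and let $\Theta_n$ consist of those $\theta\in\Theta$ with coefficients in $\delta\mathbb Z$. Each $\theta$ is a candidate for $t\mapsto\mu(x+ht)$ and gives

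$$t_i=\frac{X_i-x}h,\qquad S_i=\rho^{-1}(\log Y_i-\theta(t_i)),\qquad s_i=|S_i|,\qquad\varepsilon_i=\operatorname{sgn}S_i .$$

If the candidate is exact, the law of $\varepsilon_i$ given $(X_i,s_i)$ and the past is determined by $w$ and does not involve the past. We therefore look for the candidate whose signs the past predicts least well.

An *instrument* is a bounded Borel function $\psi_i(t,s)=\psi(t,s,Z_{i-d},\dots,Z_{i-r})$ of finitely many lags which is continuous in $(t,s)\in J\times[0,L]$, uniformly in the other arguments. In computations it is replaced by $0$ for $i\le r$.

Cut $J$ into $\lceil h/b\rceil$ equal parts and $[0,L]$ into $\lceil1/b\rceil$ equal parts. For each resulting cell $R$ put

$$I_R=\{1\le i\le n_1:(t_i,s_i)\in R\},\qquad N_R=\#I_R,\qquad k_R=\lceil\gamma N_R\rceil .$$

Let $I_R'$ consist of the first $k_R$ indices $i\in(n_1,n]$ with $(t_i,s_i)\in R$, or of all of them if there are fewer. Define

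$$T_\psi(\theta)=\frac1{n_1h}\sum_{i=1}^na_i\varepsilon_i,\qquad
a_i=\begin{cases}\psi_i(t_i,s_i),&i\in I_R,\\ -k_R^{-1}\sum_{j\in I_R}a_j,&i\in I_R',\\ 0,&\text{otherwise.}\end{cases} \tag{2.3}$$

Thus $a_i$ is known before $\varepsilon_i$ is revealed, and the weights in a cell sum to zero once its quota $k_R$ is filled. The use of stopping to control a random design is in the spirit of Lai and Siegmund (1983).

Let $\psi^{(1)},\psi^{(2)},\dots$ enumerate the instruments $t^k(s/L)^l\,\mathbf 1\{(Z_{i-d},\dots,Z_{i-r})\in B\}$, where $k,l\ge0$ and $r\ge d$ are integers and $B$ is a half-open box with rational corners. Our first estimator is

$$\tilde m_n(x)=e^{\tilde\theta(0)},\qquad\tilde\theta\in\arg\min_{\theta\in\Theta_n}\|T(\theta)\|,\qquad\|T(\theta)\|=\max_{j\le n}\frac{|T_{\psi^{(j)}}(\theta)|}j. \tag{2.4}$$

To refine it, take an instrument $\psi_i(t,s)=K(t)\varphi_i(s)$, where $K$ is continuous, $\int_JK=1$, and $\int_Jt^kK(t)\,dt=0$ for $1\le k<p$. One secant step gives

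$$\hat\mu_n(x)=\tilde\theta(0)-\frac{T_\psi(\tilde\theta)}{\Lambda_n},\qquad\Lambda_n=\frac{T_\psi(\tilde\theta+\delta)-T_\psi(\tilde\theta)}\delta. \tag{2.5}$$

The correction is omitted if $\Lambda_n=0$.

### 2.1 Notation and assumptions

A dot denotes differentiation in $s$, and $g=\mathbb Eg_0$. We call $x$ *informative* if, with positive probability, $g_0(x,\cdot)$ is not a multiple of $g(x,\cdot)$. This is a property of the observed process: the law of $Y_0$ given $X_0=x$ and the past does depend on the past. We use the following assumptions.

**(A1)** The function $w$ is positive and locally Lipschitz on $[0,\infty)\times(0,\infty)$, and $m$ is positive and $p$ times continuously differentiable.

**(A2)** Almost surely $g_0$ and $\dot g_0$ are continuous on $[0,\infty)\times\mathbb R$. On each compact set, $\sup g_0$ is integrable and $|\dot g_0|\le Cg_0$ for some nonrandom $C$.

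**(A3)** At the point $x$, one of the following holds.

(i) We are in the gamma case, and $g_0(x,s)=\int e^{-\alpha D(\rho(s))}\nu(d\alpha)$ for a random finite measure $\nu$ on a nonrandom bounded interval $(0,\bar\alpha]$.

(ii) If $g_0^\circ$ is an independent copy of $g_0$, then $g_0(x,s)/g_0^\circ(x,s)$ has a limit in $[0,\infty]$ as $s\to\infty$, almost surely on the event that both functions are positive.

By (A2), $g_0(x,\cdot)$ is either positive or identically zero, and $g(x,\cdot)>0$ at an informative point. The continuity and integrability in (A2) play the role of conditions (A2) and (A3) of Chaubey *et al.* (2011). Our condition (A3)(i) allows latent shapes. Condition (A3)(ii) excludes likelihood ratios that oscillate for ever, and Section 4.2 shows that it cannot simply be dropped.

## 3 Main Results

### 3.1 Identification

A *representation* of the process is a triple $(w,m,g_0)$ satisfying (2.1) and (A2), for the given $\rho$, with $w$ and $m$ positive and continuous.

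**Theorem 1.** *Let $(w,m,g_0)$ be a representation.*

*(i) If $x$ is informative and (A3) holds, then every representation $(w^*,m^*,g_0^*)$ of the same process has $m^*(x)=m(x)$.*

*(ii) Let $\mathcal O$ be an interval, open in $[0,\infty)$, on which $g>0$ and no point is informative. Then every positive continuous $m^*$ that equals $m$ outside a compact subset of $\mathcal O$ belongs to a representation of the same process.*

**Remark 1.** A common conditional mean alone would not give part (i). Suppose that, at a given covariate value, the unbiased density takes finitely many linearly independent values $p_1,\dots,p_k$, all with mean $m$. Choose smooth compactly supported $\phi_1,\dots,\phi_k$ such that the matrix with entries $\int(y-m)\phi_lp_j\,dy$ is invertible. For $m^*$ near $m$, the linear equations $\int(y-m^*)vp_j\,dy=0$ have a solution $v=1+\sum c_l\phi_l$ with small $c_l$, so that $v>0$. The densities proportional to $vp_j$ all have mean $m^*$, and they give the same observations under the weight $w/v$.

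### 3.2 Consistency with rate

The next theorem covers interior points and the boundary. The estimator is not told which lags carry the dependence.

**Theorem 2.** *Assume (A1)–(A3), let $x\ge0$ be informative, and let $A>|\mu(x)|$. There is a finite $L_0$, depending on the process and on $x$, $A$ and $p$, such that for every $L>L_0$*

$$\tilde m_n(x)-m(x)=O_{\mathbb P}\big(n^{-p/(2p+1)}\big).$$

*Under (A3)(i) one may take $L_0=0$.*

**Remark 2.** The theorem concerns a fixed process. Its rate cannot be improved uniformly over a $C^p$ ball of functions $\mu$, even if there is no bias and the dynamics are known. To see this, let the $X_i$ be independent standard exponential variables, and let $Y_i$ be conditionally gamma with mean $m(X_i)$ and shape $1+\mathbf 1\{X_{i-1}>1\}$. Compare $\mu_0=0$ with a smooth bump $\mu_1$ at $x$ of width $h$ and height $ch^p$. The Kullback–Leibler divergence is at most $2n\,\mathbb E[D(\mu_1(X_1))-1]=O(nh^{2p+1})=O(1)$. The two hypotheses therefore cannot be distinguished with vanishing error. This is the classical argument (Stone, 1980; Tsybakov, 2009, Theorem 2.2).

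### 3.3 Asymptotic normality

Let $S=\rho^{-1}(\log Y_0-\mu(X_0))$, and let $f_\pm(s)$ be the density of $(X_0,S)$ at $(x,\pm s)$. Put

$$\omega=\frac{4f_+f_-}{f_++f_-},\qquad\chi(s)=\frac1{2\rho'(s)}+\frac1{2\rho'(-s)},\qquad\ell(s)=\frac{\dot g_0(x,s)}{g_0(x,s)},$$

with $0/0=0$. For a function $\xi$ of the past, let $\mathbb E_s\xi=\mathbb E[\xi g_0(x,s)]/g(x,s)$. This is its conditional mean given $X_0=x$ and $|S|=s$. With $\varphi=\varphi_0(s)$, define

$$\Lambda=\int_0^L\omega\chi\operatorname{Cov}_s(\varphi,\ell)\,ds,\qquad B_n(x)=\frac{h^p\mu^{(p)}(x)}{p!}\int_Jt^pK(t)\,dt,$$

$$\tau^2=(1+2\gamma)\int_JK^2\int_0^L\omega\big\{\mathbb E_s\varphi^2+\gamma^{-1}(\mathbb E_s\varphi)^2\big\}\,ds .$$

We call the instrument *relevant* if $\Lambda\ne0$. Finally, let $\bar\varepsilon_R$ be the mean of the signs over $I_R$, and compute at $\theta=\tilde\theta$

$$\tau_n^2=\frac n{n_1^2h}\sum_{R:\,N_R>0}(1-\bar\varepsilon_R^2)\sum_{i\in I_R\cup I_R'}a_i^2 .$$

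**Theorem 3.** *Under the conditions of Theorem 2, with $L>L_0$ and a relevant instrument,*

$$\sqrt{nh}\,\big(\hat\mu_n(x)-\mu(x)-B_n(x)\big)\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2(x)),\qquad\sigma^2(x)=\tau^2/\Lambda^2.$$

*Moreover $\tau_n^2/\Lambda_n^2\xrightarrow{\mathbb P}\sigma^2(x)$.*

For $p=2$, both $B_n^2(x)$ and $\sigma^2(x)/(nh)$ are $O(n^{-4/5})$. The bias term involves neither $w$, $\kappa$ nor the design density.

### 3.4 Choice of the instrument

**Proposition 1.** *Under the conditions of Theorem 2, with $L>L_0$, the quantity*

$$\mathcal I(x)=\int_0^L\omega\chi^2\operatorname{Var}_s(\ell)\,ds$$

*is positive, and relevant instruments exist. The infimum of $\sigma^2(x)$ over relevant $\varphi$ and $\gamma\in(0,1]$ is $\int_JK^2/\mathcal I(x)$.*

The attainable precision is thus measured by how much the conditional score varies with the past. We do not claim that this infimum is an efficiency bound over all estimators.

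## 4 Examples

### 4.1 Gamma responses

Let $X_i$ be independent of the past, with a positive continuous density $f_X$ on $[0,\infty)$. Let the unbiased response be gamma with mean $m(X_i)$, where $m$ is as in (A1), and shape $\alpha_i=a(Y_{i-1})$. Here $a$ is strictly monotone, with values in a compact subset of $(0,\infty)$. Let the selection weight $w_0$ be positive and locally Lipschitz, with $w_0(x,y)\le C(1+y)$. Its mean $N(x,\alpha)$ under the gamma law is positive and continuous. Then (2.1) holds with $w=w_0/y$ and

$$g_i(x,s)=\frac{f_X(x)\,\alpha_i^{\alpha_i}}{\Gamma(\alpha_i)N(x,\alpha_i)}\,e^{-\alpha_iD(\rho(s))}.$$

The transition density is bounded below on $[1,2]^2$, so Doeblin's condition gives a stationary ergodic version. Conditions (A1), (A2) and (A3)(i) hold, and every $x\ge0$ is informative. Differentiating (2.2) at $\eta=0$ gives $\chi\ell=-\alpha_0s/2$, whence

$$\Lambda=-\frac12\int_0^L\omega s\operatorname{Cov}_s(\varphi,\alpha_0)\,ds,\qquad\mathcal I(x)=\frac14\int_0^L\omega s^2\operatorname{Var}_s(\alpha_0)\,ds .$$

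By monotonicity, $\varphi_i=e^{-Y_{i-1}}$ is relevant whatever $a$ and $w_0$ are.

For an autoregression, take $X_{i+1}=Y_i$ and $\alpha_i=a(X_{i-1})$, and let $m$ and $w_0(x,y)/y$ be bounded away from $0$ and $\infty$. The same verification applies with $d=2$, with $f_X$ replaced by the conditional density of $X_i$, and with Doeblin's condition in two steps. Every $x>0$ is informative. By contrast, a first-order Markov chain with $Y_i=X_{i+1}$, an example mentioned by Chaubey *et al.* (2011), has no informative point.

### 4.2 Log-symmetric responses

Take $X_i$, $a$ and $w_0$ as in the first example, with $w_0$ bounded. Let $\log V_i=\mu(X_i)+a(Y_{i-1})e_i$, where the independent innovations $e_i$ have an unknown positive even $C^1$ density $f_e$. Conditions (A1) and (A2) hold, and every point is informative. Condition (A3)(ii) holds if $f_e(cs)/f_e(s)$ has a limit in $[0,\infty]$ as $s\to\infty$ for each $c>0$, as it does for normal, logistic and Student errors.

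On the other hand, let $g_i(x,s)$ be proportional to $e^{-s^2}(2+\vartheta_i\cos s)$, where $\vartheta_i\in[0,1]$ is a nonconstant function of the past. Every point is informative, but adding $2\pi$ to $\mu$ can be compensated by a change of $w$. Hence Theorem 1(i) fails without (A3).

## 5 Proofs

We first show that a wrong centre of reflection can always be detected. We then expand $T_\psi(\theta)$ into a martingale and a drift, uniformly in $\theta$. The letters $C$ and $c$ denote positive constants that may change from line to line.

For $\eta\in\mathbb R$ and $s\ge0$, write $s^\pm=\rho^{-1}(\eta+\rho(\pm s))$. Omitting the argument $x$, put

$$\Delta(\eta,s)=\frac{g_0(s^+)g(s^-)-g_0(s^-)g(s^+)}\eta,\qquad\Delta(0,s)=2\chi(s)(\dot g_0g-g_0\dot g)(s). \tag{5.1}$$

The numerator is continuously differentiable and vanishes at $\eta=0$ by evenness. Hence $\Delta$ is continuous.

**Lemma 1.** *Assume (A2) and (A3), and let $x$ be informative. For every $\eta$ there is $s\ge0$ with $\mathbb E|\Delta(\eta,s)|>0$. Under (A3)(i), such an $s$ exists in $[0,L]$ for every $L>0$.*

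**Proof of Lemma 1.** Otherwise, by continuity, $\Delta(\eta,\cdot)$ almost surely vanishes on the whole range considered. We deduce that $g_0$ is almost surely a multiple of $g$, which is a contradiction. If $\eta=0$, this follows from $(g_0/g)'=0$, together with analyticity in case (i). Let $\eta\ne0$.

*Case (i).* The measure $\mathbb E\nu$ is finite, because the mass of $\nu$ is at most $e^{\bar\alpha}g_0(0)$. The Laplace transforms $F_0$ of $\nu$ and $F$ of $\mathbb E\nu$ are entire. So is

$$\Psi(z,s)=F_0\big(z+(e^\eta-1)s\big)F(z)-F_0(z)F\big(z+(e^\eta-1)s\big).$$

Let $\zeta(s)=e^\eta s/(e^s-1)$, which equals $e^{\eta+\rho(-s)}$ for real $s$. By (2.2),

$$\Psi\big(\zeta(s)-\log\zeta(s),\,s\big)=0,\qquad0<s<L .$$

The function $\zeta$ is holomorphic and has no zeros on $\mathbb C\setminus2\pi\mathrm i\mathbb Z$, so this identity continues along every path in that domain. A loop around the simple pole $2\pi\mathrm i$ changes $\log\zeta$ by $\pm2\pi\mathrm i$. All branches of the logarithm are therefore reached, and

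$$\Psi(e^r-r,s)=0\quad\text{whenever }s\notin2\pi\mathrm i\mathbb Z\text{ and }e^r=\zeta(s).$$

The function $e^r-r$ has infinitely many complex zeros $r_k$. Otherwise Hadamard's factorization would make it a polynomial times a single exponential, which it is not. Now $|e^{r_k}|=|r_k|\to\infty$. Since $\zeta$ has a pole at $2\pi\mathrm i$, for large $k$ there are $s_k\ne2\pi\mathrm i$ with $\zeta(s_k)=e^{r_k}$ and $s_k\to2\pi\mathrm i$. The zeros of the entire function $\Psi(0,\cdot)$ thus accumulate, and it vanishes identically. As $e^\eta\ne1$ and $F(0)>0$, this gives $F_0=\{F_0(0)/F(0)\}F$.

*Case (ii).* Let $\iota_\eta$ be the involution $\eta+\rho(s)\mapsto\eta+\rho(-s)$ of $\mathbb R$. On the event that $g_0$ and $g_0^\circ$ are positive, the function $(g_0/g_0^\circ)\circ\rho^{-1}$ is invariant under both $\iota_0$ and $\iota_\eta$.

We have $\iota_\eta(z)=\eta+\iota_0(z-\eta)$, and $\iota_0$ is decreasing. Hence $\iota_\eta\circ\iota_0$ moves every point by at least $|\eta|$ in the direction of $\eta$. Every orbit of this map is therefore unbounded above, and an invariant function with a limit at $+\infty$ is constant. It follows that $g_0(s)g_0^\circ(0)=g_0(0)g_0^\circ(s)$ almost surely, the identity being trivial when one function vanishes. Taking the expectation over $g_0^\circ$ finishes the proof. $\square$

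**Proof of Theorem 1.** (i) Continuous versions of the conditional density almost surely agree everywhere. So the ratio

$$\frac{f_{w,0}(x,y)}{\mathbb Ef_{w,0}(x,y)}=\frac{g_0}{g}\big(x,\rho^{-1}(\log y-\mu(x))\big)$$

is also an even function of $\rho^{-1}(\log y-\mu^*(x))$, where $\mu^*=\log m^*$. If $\eta=\mu^*(x)-\mu(x)$ were nonzero, this would say that $\Delta(\eta,\cdot)=0$ almost surely, contrary to Lemma 1.

(ii) By continuity, almost surely $g_0(x,s)=c_0(x)g(x,s)$ for all $x\in\mathcal O$ and all $s$, with a random factor $c_0(x)$. Put $g_0^*=g_0$. Put $w^*=w$ for $x\notin\mathcal O$, and

$$w^*(x,y)=w(x,y)\,\frac{g(x,\rho^{-1}(\log y-\mu(x)))}{g(x,\rho^{-1}(\log y-\mu^*(x)))},\qquad x\in\mathcal O.$$

This weight is positive and continuous, and the density (2.1) is unchanged. $\square$

From now on the hypotheses of Theorem 2 are in force and $n$ is large. For a covariate value $u$ and a candidate value $z$ of $\mu(u)$, put $\eta=z-\mu(u)$ and

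$$W_\pm=w(u,e^{z+\rho(\pm s)})\,e^{z+\rho(\pm s)}\rho'(\pm s),\qquad\lambda_i=W_+g_i(u,s^+)+W_-g_i(u,s^-),$$

$$\pi=\frac{W_+-W_-}{W_++W_-},\qquad q_i=\frac{2W_+W_-}{W_++W_-}\cdot\frac{g_i(u,s^+)-g_i(u,s^-)}{\eta\,\lambda_i},$$

with $q_i=0$ when $\lambda_i=0$. We regard these as functions of $(u,z,t,s)$ on the compact set

$$\mathcal K=[(x-1)_+,\,x+1]\times[-pA,pA]\times J\times[0,L].$$

By (A1), the nonrandom function $\pi$ is Lipschitz on $\mathcal K$. As in (5.1), the quotient $\{g_i(u,s^+)-g_i(u,s^-)\}/\eta$ extends continuously to $\eta=0$. By (A2), the values of $g_i(u,\cdot)$ on a compact interval are comparable up to a nonrandom factor, so the modulus of this quotient is at most $C\lambda_i$. Hence $|q_i|\le C$ and $\lambda_iq_i$ is continuous.

Given $\mathcal P_i$, the pair $(X_i,S_i)$ has density $W_\pm g_i(u,s^\pm)$ at $(u,\pm s)$, where $z=\theta((u-x)/h)$. Let $\mathcal H_i=\mathcal P_i\vee\sigma(X_i,s_i)$, and let $\eta_\theta(t)=\theta(t)-\mu(x+ht)$. A direct calculation gives

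$$\mathbb E(\varepsilon_i\mid\mathcal H_i)=\frac{W_+g_i(u,s^+)-W_-g_i(u,s^-)}{\lambda_i}=\pi+\eta_\theta(t_i)\,q_i. \tag{5.2}$$

Here, and in sums over the observations in a cell, functions on $\mathcal K$ are evaluated at $(X_i,\theta(t_i),t_i,s_i)$. Note that $\mathcal F_{i-1}\subset\mathcal H_i\subset\mathcal F_i$ and that $a_i$ is $\mathcal H_i$-measurable.

Let $(t_R,s_R)$ be the centre of the cell $R$ and $|R|$ its area. Our choice of $b$ gives

$$nh|R|\asymp\log^2n,\qquad b=o(\delta),\qquad b=o(h). \tag{5.3}$$

**Lemma 2.** *Let $\xi_i$ be a random function on $\mathcal K$ which is a fixed measurable function of the past of $Z_i$. Suppose that $|\xi_i|\le C$ and that $\lambda_i\xi_i$ is continuous. Then, uniformly in $\theta\in\Theta_n$, in $R$ and in $k\le n$,*

$$\frac1{nh|R|}\sum_{i=1}^k\mathbf 1\{(t_i,s_i)\in R\}\,\xi_i=\frac kn\,\mathbb E[\lambda_0\xi_0](x,\theta(t_R),t_R,s_R)+o_{\mathbb P}(1).$$

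**Proof of Lemma 2.** The conditional mean of the $i$th summand given $\mathcal P_i$ is

$$h\iint_R(\lambda_i\xi_i)(x+ht,\theta(t),t,s)\,dt\,ds .$$

Averages of a stationary ergodic sequence in a separable Banach space converge almost surely in norm if the norm is integrable (Mourier, 1953). Applied in $C(\mathcal K)$, this gives

$$\max_{k\le n}\ \sup_{\mathcal K}\Big|\frac1n\sum_{i=1}^k\big(\lambda_i\xi_i-\mathbb E[\lambda_0\xi_0]\big)\Big|\longrightarrow0\quad\text{a.s.}$$

The polynomials in $\Theta$ have a common Lipschitz constant, and $h$ and the diameter of the cells tend to $0$. The assertion therefore holds for the sum of the conditional means.

The centred summands form $d$ martingale difference sequences, one for each residue of $i$ modulo $d$. They are bounded, and their conditional variances sum to at most $Ch|R|\sum_{i\le n}\sup_{\mathcal K}\lambda_i$. This is at most $Cnh|R|$ on an event that is free of $(\theta,R)$ and has probability tending to one.

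We now use Freedman's (1975) inequality. For a martingale with increments bounded by $C$, the probability that its modulus reaches $y$ while the conditional variances sum to at most $v$ is at most $2\exp\{-y^2/(2v+2Cy)\}$. For any fixed $\beta>0$, the choice $y=\beta nh|R|$ gives the bound $2\exp(-c\log^2n)$ by (5.3). There are only polynomially many pairs $(\theta,R)$, and the lemma follows. $\square$

Write $\lambda=\mathbb E\lambda_0$ and $\langle\xi\rangle=\mathbb E[\lambda_0\xi_0]/\lambda$, both at $u=x$, where $\lambda$ is bounded away from zero. Apply Lemma 2 first with $\xi=1$, noting that $n-n_1\ge2\gamma n_1$, and then with a general $\xi$. We obtain the following, uniformly in $\theta\in\Theta_n$ and $R$.

(C1) $N_R=n_1h|R|(\lambda+o_{\mathbb P}(1))$.

(C2) With probability tending to one all quotas are filled, and $\max I_R'=(1+\gamma)n_1+o_{\mathbb P}(n)$.

(C3) The averages of $\xi_i$ over $I_R$ and over $I_R'$ both equal $\langle\xi\rangle+o_{\mathbb P}(1)$.

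Replacing the first $r$ values of a fixed instrument by zero does not affect (C3), since $N_R\to\infty$ uniformly in probability.

Let $\Omega_n$ be the event that, for all $\theta\in\Theta_n$, all quotas are filled and $\sum_RN_R\le C_1nh$. For a large enough $C_1$ we have $\mathbb P(\Omega_n)\to1$. Let $\theta^0$ be the Taylor polynomial of degree $p-1$ of $t\mapsto\mu(x+ht)$ at $0$, and put

$$v_\theta=\delta+|\theta-\theta^0|,\qquad M_\psi(\theta)=\frac1{n_1h}\sum_{i=1}^na_i\{\varepsilon_i-\mathbb E(\varepsilon_i\mid\mathcal H_i)\}.$$

**Lemma 3.** *(a) For $|\psi|\le1$, $\theta\in\Theta_n$ and $y>0$, we have $\mathbb P(|M_\psi(\theta)|>y\delta,\ \Omega_n)\le2e^{-cy^2}$.*

*(b) On $\Omega_n$ we have $|T_\psi(\theta)-M_\psi(\theta)|\le Cv_\theta$ for all $|\psi|\le1$ and $\theta\in\Theta_n$. The constants in (a) and (b) do not depend on $\psi$ or $\theta$.*

*(c) For each fixed instrument, uniformly in $\theta\in\Theta_n$,*

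$$T_\psi(\theta)=M_\psi(\theta)+\int_J\int_0^L\eta_\theta(t)\,G_\psi(\theta(t),t,s)\,ds\,dt+o_{\mathbb P}(1)\,v_\theta,$$

*where, with $u=x$,*

$$G_\psi(z,t,s)=\lambda\{\langle\psi q\rangle-\langle\psi\rangle\langle q\rangle\}=\frac{2W_+W_-}\lambda\,\mathbb E\big[\psi_0(t,s)\Delta(z-\mu(x),s)\big]. \tag{5.4}$$

**Proof of Lemma 3.** (a) By Hoeffding's lemma, for every real $\beta$,

$$\exp\Big(\beta\sum_{i\le k}a_i\{\varepsilon_i-\mathbb E(\varepsilon_i\mid\mathcal H_i)\}-\frac{\beta^2}2\sum_{i\le k}a_i^2\Big) \tag{5.5}$$

is a supermartingale in $k$. We have $|a_i|\le1/\gamma$, and on $\Omega_n$ at most $2C_1nh$ weights are nonzero. Markov's inequality and optimization over $\beta$ give (a).

(b) Since $h^p\asymp\delta$, Taylor's formula gives $|\eta_\theta|+|\eta_\theta'|\le Cv_\theta$ and $|\theta'|\le C(h+v_\theta)$ on $J$. Within one cell, each of $X_i$, $\theta(t_i)$, $s_i$ and $\eta_\theta(t_i)$ therefore varies by at most $C(b+v_\theta b/h)$. By (5.3) this is $o(1)v_\theta$.

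On $\Omega_n$ the weights in each cell sum to zero. As $\pi$ is a Lipschitz function of $(u,z,s)$, we get $(n_1h)^{-1}\sum a_i\pi=o(1)v_\theta$. Thus (5.2) yields

$$T_\psi(\theta)-M_\psi(\theta)=\sum_R\frac{\eta_\theta(t_R)}{n_1h}\sum_{i\in I_R\cup I_R'}a_iq_i+o(1)\,v_\theta. \tag{5.6}$$

Since $|q_i|\le C$, part (b) follows.

(c) By (2.3), the inner sum in (5.6) equals

$$N_R\Big\{\frac1{N_R}\sum_{I_R}\psi_iq_i-\frac1{N_R}\sum_{I_R}\psi_i\cdot\frac1{k_R}\sum_{I_R'}q_i\Big\}.$$

By (C1) and (C3), this is $n_1h|R|\{G_\psi(\theta(t_R),t_R,s_R)+o_{\mathbb P}(1)\}$. So (5.6) is a Riemann sum, and uniform continuity of $G_\psi$ gives the expansion. The second form in (5.4) follows from the identity

$$\{g_0(s^+)-g_0(s^-)\}\lambda-\{g(s^+)-g(s^-)\}\lambda_0=(W_++W_-)\,\eta\,\Delta(\eta,s).\qquad\square$$

**Proof of Theorem 2.** The function $\mathbb E|\Delta(\eta,s)|$ is continuous by dominated convergence. By Lemma 1 and compactness, there is $L_0$ such that, for $L>L_0$,

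$$\max_{0\le s\le L}\mathbb E|\Delta(z-\mu(x),s)|>0\qquad\text{for all }|z|\le pA. \tag{5.7}$$

Under (A3)(i) this holds with $L_0=0$. We claim that there are $j_0$ and $c_0>0$ such that

$$\max_{j\le j_0}\frac1j\Big|\int_J\int_0^LP(t)\,G_{\psi^{(j)}}(\theta(t),t,s)\,ds\,dt\Big|\ge c_0|P| \tag{5.8}$$

for all $\theta\in\Theta$ and all polynomials $P$ of degree less than $p$.

Suppose that the integrals vanish for every $j$, for some $\theta$ and some $P\ne0$. By (5.4) and the Weierstrass theorem,

$$P(t)\,\mathbb E\big[\mathbf 1\{(Z_{-d},\dots,Z_{-r})\in B\}\,\Delta(\theta(t)-\mu(x),s)\big]=0$$

for all $t$, $s$, $r$ and $B$. Choose $t$ with $P(t)\ne0$. The variable $\Delta$ is integrable and $\mathcal P_0$-measurable, and the events above determine a finite signed measure on $\mathcal P_0$. Hence $\Delta(\theta(t)-\mu(x),s)=0$ almost surely for each $s\le L$, contrary to (5.7). The integrals are continuous in $(\theta,P)$, so compactness of $\Theta\times\{|P|=1\}$ proves (5.8).

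Define $\|M(\theta)\|$ in the same way as $\|T(\theta)\|$. We have $\eta_\theta=\theta-\theta^0+O(\delta)$. Apply Lemma 3(c) to the first $j_0$ instruments, and (5.8) with $P=\theta-\theta^0$. With probability tending to one,

$$\|T(\theta)\|\ge\frac{c_0}2|\theta-\theta^0|-C\delta-\|M(\theta)\|\qquad\text{for all }\theta\in\Theta_n .$$

Since $A>|\mu(x)|$, there is a nonrandom $\theta^1\in\Theta_n$ with $|\theta^1-\theta^0|\le\delta$. By Lemma 3(b), $\|T(\theta^1)\|\le C\delta+\|M(\theta^1)\|$ on $\Omega_n$.

Let $y$ be a large constant. On these events, $|\tilde\theta-\theta^0|>y\delta$ forces either $\|M(\theta^1)\|>c_0y\delta/8$ or $\|M(\tilde\theta)\|>c_0|\tilde\theta-\theta^0|/8$. By Lemma 3(a), for $y\ge1$,

$$\mathbb P(\|M(\theta)\|>y\delta,\ \Omega_n)\le\sum_{j\ge1}2e^{-cj^2y^2}\le Ce^{-cy^2}.$$

A union bound over the grid gives

$$\mathbb P(|\tilde\theta-\theta^0|>y\delta)\le Ce^{-cy^2}+C\sum_{\theta\in\Theta_n,\ |\theta-\theta^0|>y\delta}e^{-c|\theta-\theta^0|^2/\delta^2}+o(1).$$

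The grid has mesh $\delta$, so the sum tends to $0$ as $y\to\infty$, uniformly in $n$. Hence

$$|\tilde\theta-\theta^0|=O_{\mathbb P}(\delta). \tag{5.9}$$

Since $\theta^0(0)=\mu(x)$, the theorem follows. $\square$

**Proof of Theorem 3.** We use Le Cam's discretization argument (see van der Vaart, 1998, Section 5.7). Call a nonrandom sequence $\theta\in\Theta_n$ *local* if $|\theta-\theta^0|=O(\delta)$. By (5.9), with probability arbitrarily close to one, $\tilde\theta$ equals one of finitely many local sequences. It suffices to treat these.

*Step 1: the drift.* At $z=\mu(x)$ we have $f_\pm=W_\pm g$, $\langle\cdot\rangle=\mathbb E_s$ and $\lambda(1-\pi^2)=\omega$. By (5.1) and (5.4),

$$G_\psi(\mu(x),t,s)=K(t)\,\omega\chi\operatorname{Cov}_s(\varphi,\ell).$$

Also $\eta_\theta(t)=(\theta-\theta^0)(t)-h^p\mu^{(p)}(x)t^p/p!+o(\delta)$, uniformly on $J$. Lemma 3(c) and the moment conditions on $K$ give, for local $\theta$,

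$$T_\psi(\theta)=M_\psi(\theta)+\Lambda\{\theta(0)-\mu(x)-B_n(x)\}+o_{\mathbb P}(\delta). \tag{5.10}$$

*Step 2: the martingale.* By (C1)–(C3),

$$\sum_{i\in I_R\cup I_R'}a_i^2=n_1h|R|\,\lambda\big\{\langle\psi^2\rangle+\gamma^{-1}\langle\psi\rangle^2+o_{\mathbb P}(1)\big\}.$$

For local $\theta$, (5.2) shows that $\operatorname{Var}(\varepsilon_i\mid\mathcal H_i)=1-\pi_R^2+o(1)$ uniformly, where $\pi_R$ is the value of $\pi$ at $u=x$, $z=\mu(x)$, $s=s_R$. The conditional variances of the terms of $M_\psi(\theta)/\delta$ therefore sum to $\tau^2+o_{\mathbb P}(1)$. The terms themselves are bounded by $C\delta$. These two facts give, by the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1),

$$M_\psi(\theta)/\delta\xrightarrow{\mathcal D}\mathcal N(0,\tau^2). \tag{5.11}$$

Next apply (5.5) with the weights $\mathbf 1\{i\in I_R\}$. By (C1) and (5.3), all $N_R$ are of order $\log^2n$ with probability tending to one. A union bound gives $\max_R|\bar\varepsilon_R-\pi_R|=o_{\mathbb P}(1)$. Hence $\tau_n^2$, computed at any local sequence, converges in probability to $\tau^2$.

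*Step 3: stability.* Let $\theta$ and $\theta^*$ be local, and mark with a star the quantities computed at $\theta^*$. Write $n_1h\{M_\psi(\theta)-M_\psi(\theta^*)\}=\sum\xi_i$, term by term. The $\xi_i$ are bounded martingale differences for $(\mathcal F_i)$. They vanish unless $t_i\in J$ and $\min(s_i,s_i^*)\le L$. There are $O_{\mathbb P}(nh)$ such indices, and for them $|S_i-S_i^*|\le C\delta$.

Fix a small $\beta>0$. Among these indices, set aside those for which $s_i$ or $s_i^*$ lies in $[0,\beta]\cup[L-\beta,L]$, and those with $|i-(1+\gamma)n_1|\le\beta n$. By Lemma 2, they number at most $C\beta nh$ with probability tending to one.

For the remaining indices, both $s_i$ and $s_i^*$ lie in $[0,L]$, the signs agree, and the conditional means (5.2) differ by $O(\delta)$. Moreover $a_i-a_i^*=o_{\mathbb P}(1)$ uniformly, for the following reasons.

- If $i\le n_1$, the instrument is uniformly continuous in $s$.
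- If $n_1<i<(1+\gamma)n_1-\beta n$, both weights equal $-\gamma^{-1}K(t_i)\mathbb E_{s_i}\varphi+o_{\mathbb P}(1)$, by (C2) and (C3).
- If $i>(1+\gamma)n_1+\beta n$, both weights vanish with probability tending to one, by (C2).

As $\beta$ is arbitrary, $\sum\xi_i^2=o_{\mathbb P}(nh)$. Stop the martingale when the sum of squares first exceeds $\beta nh$. The stopped sum has second moment at most $\beta nh+C$, and it equals the full sum with probability tending to one. Therefore

$$M_\psi(\theta)-M_\psi(\theta^*)=o_{\mathbb P}(\delta). \tag{5.12}$$

*Step 4: conclusion.* If $\theta$ is local, so is $\theta+\delta$. By (5.10), (5.12) and discretization, $\Lambda_n\xrightarrow{\mathbb P}\Lambda$, $\tau_n^2\xrightarrow{\mathbb P}\tau^2$ and

$$\hat\mu_n(x)=\mu(x)+B_n(x)-M_\psi(\theta^1)/\Lambda+o_{\mathbb P}(\delta).$$

The theorem follows from (5.11). $\square$

**Proof of Proposition 1.** We have $\Delta(0,s)=2\chi g_0g\,(\ell-\mathbb E_s\ell)$. By (5.7) at $z=\mu(x)$ and continuity, $\mathbb E|\Delta(0,s)|>0$ on a subinterval of $[0,L]$. Hence $\mathcal I(x)>0$. The Cauchy–Schwarz inequality gives $\Lambda^2\le\mathcal I(x)\int_0^L\omega\,\mathbb E_s\varphi^2\,ds$, so that $\sigma^2(x)\ge\int_JK^2/\mathcal I(x)$.

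For the converse, consider the finite measure $\omega(s)\{g_0(x,s)/g(x,s)\}\,ds\,d\mathbb P$ on the product of $[0,L]$ and the past. The instruments are dense in its $L^2$ space, because they include all linear combinations of products of monomials in $s$ and indicators of boxes. For fixed $\gamma$, both $\Lambda$ and $\tau^2$ are continuous functions of $\varphi$ on this space. At $\varphi=\chi(\ell-\mathbb E_s\ell)$ they equal $\mathcal I(x)$ and $(1+2\gamma)\mathcal I(x)\int_JK^2$ respectively. Approximating this function by instruments and then letting $\gamma\to0$ completes the proof. $\square$
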